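# Exact convex conditions for robust stabilization of uncertain controllable linear systems by clock-dependent state feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stabilization by a memoryless, linear, time-varying state feedback is considered for a plant whose constant matrices $(A,B)$ lie in an arbitrary compact set of controllable pairs. A stabilizing gain is shown to exist if and only if some constant matrix $\bar K$ satisfies $\operatorname{tr}(A+B\bar K)<0$ on that set. The best guaranteed decay rate is the value of a semi-infinite linear program. Both facts follow from an equalization theorem: one periodic gain, of any prescribed period, brings the real parts of all Floquet exponents of every plant arbitrarily close to $\operatorname{tr}(A+B\bar K)/n$. No convexity, matching, sign or rank assumption is made. For impulsive systems with norm-bounded jumps, this decides stabilizability under some minimum dwell-time and gives the asymptotics of the best dwell-time for large jumps. The same criterion is exact under sufficiently fast aperiodic sampling. The proofs give no bound on the size of the gain or on the overshoot.

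## 1 Introduction

A clock-dependent state feedback $u=K(\tau)x$ is linear and uses no memory other than a timer. Briat [1] showed that such laws can be designed for impulsive systems by differential LMIs that are convex in the system matrices, and applied these conditions to sampled-data systems. For an uncertain plant, the LMIs ask for one quadratic Lyapunov function shared by all admissible plants. Their infeasibility therefore leaves open whether a gain exists. Being convex in the data, they also cannot distinguish an uncertainty set from its convex hull. When the control direction is unknown, that hull contains a plant with no input.

Large uncertainty is usually handled by richer controllers. These include adaptive laws [2], nonlinear time-varying laws [3, 4] and linear periodic controllers with memory [5, 6]. In discrete time, nonlinearity and memory are both needed in general [7]. Less is known about memoryless linear gains, whose output-feedback version is Brockett's problem [8]. For one known controllable pair, they can assign the Floquet multipliers [9] and indeed any transition matrix with positive determinant [10]. Robust designs are available for structured systems of low order [11]. To our knowledge, no necessary and sufficient condition for a general uncertainty set has been published.

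One obstruction is immediate. By Liouville's formula, the determinant of the transition matrix depends on the gain only through its mean. Trace conditions are known to be decisive in vibrational control [12] and in stabilization by noise or rotation [13, 14]. There, however, the designer acts directly on the system matrix. A feedback must act through an unknown $B$, possibly of rank one, and must serve a continuum of plants at once.

The contribution of this paper is to prove that, for compact sets of controllable pairs, Liouville's formula is the only obstruction. Section 2 states the equalization theorem and deduces the exact criterion and the optimal decay rate. Section 3 proves the theorem. The difficult case is a single input of unknown direction. The feedback can then create a fast oscillator inside each plant, but the frequency and phase of this oscillator depend on the plant. The main step shows that an arbitrarily large accumulated phase can be compensated by weak forcing and exponential amplification, with errors independent of that phase. Sections 4 and 5 treat impulsive and sampled-data systems.

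The proof borrows the Lie saturate from geometric control [15], the combination of brackets and polynomial approximation from ensemble control [16], and the averaging ideas of [12–14].

**Notations:** $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $[X,Y]=XY-YX$. The convex hull is denoted by $\operatorname{co}$ and the space of trace-free matrices by $\mathfrak{sl}_n$. The canonical bases of $\mathbb R^m$ and $\mathbb R^n$ are $(u_a)$ and $(y_i)$.

## 2 Stabilization of uncertain systems by time-varying gains

Consider
$$\dot x(t)=Ax(t)+Bu(t),\qquad u(t)=K(t)x(t),\qquad (A,B)\in\Lambda, \tag{1}$$
with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Throughout the paper, **$\Lambda$ is a nonempty compact set of controllable pairs**, and the pair $(A,B)$ is constant and unknown. A *gain* is a locally integrable function $K$ that does not depend on the pair. The closed-loop transition matrix is $\Phi_K(t,s)$, and $\Phi_K(t)=\Phi_K(t,0)$.

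### 2.1 Main results

**Theorem 2.1 (Equalization).** *Let $\bar K\in\mathbb R^{m\times n}$, $T>0$ and $\varepsilon>0$. There is a piecewise constant gain $K$ on $[0,T]$ such that, for every $(A,B)\in\Lambda$, every eigenvalue $z$ of $\Phi_K(T)$ satisfies*
$$\left|\frac1T\ln|z|-\frac1n\operatorname{tr}(A+B\bar K)\right|<\varepsilon .$$
*If every $B$ in $\Lambda$ has rank at least two, the same can be achieved for the singular values of $\Phi_K(T)$.*

The proof is given in Section 3. Define
$$\alpha^*=-\frac1n\inf_{\bar K}\ \max_{(A,B)\in\Lambda}\operatorname{tr}(A+B\bar K)=-\frac1n\max\{\operatorname{tr}A:\ (A,0)\in\operatorname{co}\Lambda\}. \tag{2}$$
The two expressions agree by the minimax theorem on the compact convex set $\operatorname{co}\Lambda$, with $\max\emptyset=-\infty$.

**Theorem 2.2 (Robust stabilization).** *The following statements are equivalent:*

- *(a) Some gain makes (1) asymptotically stable for every $(A,B)\in\Lambda$.*
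- *(b) Some constant $\bar K$ satisfies $\operatorname{tr}(A+B\bar K)<0$ on $\Lambda$; equivalently, $\alpha^*>0$.*
- *(c) For every $T>0$, some $T$-periodic gain makes (1) exponentially stable, uniformly on $\Lambda$.*

*Moreover, every gain satisfies $\max_\Lambda\|\Phi_K(t)\|\ge e^{-\alpha^*t}$ for all $t>0$. Conversely, for every $\alpha<\alpha^*$ and $T>0$, there are a smooth $T$-periodic gain and a constant $C$ such that*
$$\|\Phi_K(t,s)\|\le Ce^{-\alpha(t-s)}\qquad\text{for all }t\ge s\text{ and }(A,B)\in\Lambda . \tag{3}$$

*Proof:* If $\bar K_t$ is the mean of $K$ on $[0,t]$, then
$$\det\Phi_K(t)=\exp\big(t\operatorname{tr}(A+B\bar K_t)\big). \tag{4}$$
This gives the lower bound, since $\|\Phi\|^n\ge\det\Phi$.

For $\alpha<\alpha^*$, Theorem 2.1 provides a gain for which $\Phi_K(T)$ has spectral radius less than $e^{-\alpha T}$ on $\Lambda$. This property survives small $L^1$ perturbations, so the periodic extension of $K$ can be made smooth. Cauchy's formula for the powers of $\Phi_K(T)$, on the circle $|z|=e^{-\alpha T}$, and the compactness of $\Lambda$ give (3). Thus (b) implies (c), and (c) clearly implies (a).

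**Proof of (a) ⇒ (b):** If $\alpha^*\le0$, then (2) gives finitely many plants $(A_i,B_i)$ and weights $p_i>0$ with $\sum p_iB_i=0$ and $\sum p_i\operatorname{tr}A_i\ge0$. By (4), their transition matrices satisfy $\prod_i(\det\Phi_i(t))^{p_i}\ge1$. They cannot all tend to zero. ◇

For a finite family, statement (b) is an ordinary linear program. The gains of Theorem 2.1 are obtained by nested limits and may be extremely large, so they are not proposed as a practical design.

### 2.2 Examples

**Example 1 (Unknown sensor orientation).** Suppose that the state of a controllable plant $(A_0,B_0)$ is measured in an unknown orthonormal frame:
$$\Lambda=\{(QA_0Q^T,QB_0):\ Q^TQ=I\}.$$
This set contains $(A_0,\pm B_0)$, so $\alpha^*=-\operatorname{tr}A_0/n$. For $A_0=\operatorname{diag}(1,2,-4)$ and $B_0=(1,1,1)^T$, every decay rate below $1/3$ is achieved by a gain that works for all orientations.

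No linear time-invariant controller of any order stabilizes this family. The closed-loop characteristic polynomial is affine in the sign of $B_0$, so the two monic polynomials for $\pm B_0$ take opposite values at $1$ and cannot both be Hurwitz. A stability certificate that is common to all plants and convex in $(A,B)$ cannot exist either, since it would apply to $(A_0,0)$. If $-4$ is replaced by $-3$, Theorem 2.2 shows that no stabilizing gain exists.

**Example 2 (Role of controllability).** The two pairs $A=\operatorname{diag}(1,-2)$, $B=\pm(1,0)^T$ are stabilizable and satisfy (b). Formula (4), applied on the invariant first axis, shows that no gain stabilizes both. Controllability therefore cannot be weakened to stabilizability in Theorem 2.2.

## 3 Proof of the equalization theorem

### 3.1 Preliminaries

Replacing $A$ by the trace-free part of $A+B\bar K$, we may assume that $\bar K=0$ and $\operatorname{tr}A=0$ on $\Lambda$. Let $\mathcal C$ be the space of continuous $n\times n$ matrix functions on $\Lambda$, with the uniform norm. Let $\mathcal S_t$ be the closure in $\mathcal C$ of $\{\Phi_K(t): K\text{ piecewise constant}\}$.

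For the eigenvalue statement, it suffices to find, for each $\varepsilon>0$, an element of $\mathcal S_T$ with determinant one and spectral radius below $1+\varepsilon$ on $\Lambda$.

Define
$$\mathcal D=\{D\in\mathcal C:\ e^{tD}\in\mathcal S_t\ \ \forall t>0\},\qquad \mathcal W=\{X:\ \mathcal D+sX\subset\mathcal D\ \ \forall s\ge0\},\qquad \mathfrak g=\mathcal W\cap(-\mathcal W).$$
The next lemma is a version of the Lie saturate [15]. It uses only that the sets $\mathcal S_t$ are closed, that $\mathcal S_t\mathcal S_s\subset\mathcal S_{t+s}$, and that $\mathcal D\neq\emptyset$.

**Lemma 3.1.**

- *(a) $\mathcal D$ is closed and convex. $\mathcal W$ is a closed convex cone that contains every limit of $\varepsilon_kD_k$ with $D_k\in\mathcal D$ and $\varepsilon_k\downarrow0$.*
- *(b) $\mathfrak g$ is a closed Lie algebra. Conjugation by $e^X$, $X\in\mathfrak g$, preserves $\mathcal D$, $\mathcal W$ and $\mathfrak g$.*
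- *(c) Let $D\in\mathcal D$ and $N\in\mathfrak g$ with $N^2=0$. Then $-NDN\in\mathcal W$. If a conjugation as in (b) changes the sign of $NDN$, then $NDN\in\mathfrak g$. Whenever $NDN\in\mathfrak g$, also $[D,N]\in\mathfrak g$.*

*Proof:* Convexity follows from the Lie product formula. If $\varepsilon_kD_k\to X$, then $(1-s\varepsilon_k)D+s\varepsilon_kD_k\to D+sX$. This proves (a).

For (b), note that
$$e^Xe^{tD}e^{-X}=\lim_{h\downarrow0}e^{hD+X}e^{(t-2h)D}e^{hD-X}\in\mathcal S_t .$$
This gives the invariance. Differentiating $e^{sX}Ye^{-sX}$ then shows that $\mathfrak g$ is closed under brackets.

Statement (c) follows from (a), (b) and the fact that $D+s[N,D]-s^2NDN=e^{sN}De^{-sN}\in\mathcal D$ for all real $s$. ◇

For system (1), $A\in\mathcal D$ and $BK\in\mathfrak g$ for every constant $K$. If $D(\cdot)$ is a piecewise continuous path in $\mathcal D$, the transition matrix of $\dot x=D(t)x$ over $[0,T]$ lies in $\mathcal S_T$, by piecewise constant approximation. Also $e^X\mathcal S_T\subset\mathcal S_T$ for $X\in\mathfrak g$, because $e^{hA+X}\Phi_K(T-h)\to e^X\Phi_K(T)$.

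**Lemma 3.2.** *Let $\Gamma$ be a continuous $m\times n$ matrix function of $B$ such that $\operatorname{tr}(B\Gamma(B))=\operatorname{tr}(BK)$ for a constant $K$. Then $B\Gamma(B)\in\mathfrak g$.*

*Proof:* We may take $K=0$. Put $X_{ai}=Bu_ay_i^T\in\mathfrak g$ and $t_{ai}=\operatorname{tr}X_{ai}=B_{ia}$, and use Greek letters for double indices. Since $[X_{ai},X_{cj}]=t_{ci}X_{aj}-t_{aj}X_{ci}$, these brackets are exactly the functions $Z_{\alpha\beta}=t_\alpha X_\beta-t_\beta X_\alpha$.

Suppose that a polynomial $p(B)$ satisfies $pZ_{\alpha\beta}\in\mathfrak g$ for all indices. Then
$$[pZ_{\alpha\beta},X_\gamma]=p\,t_\alpha[X_\beta,X_\gamma]+p\,t_\beta[X_\gamma,X_\alpha]\in\mathfrak g .$$
The three cyclic versions of this relation give $p\,t_\alpha[X_\beta,X_\gamma]\in\mathfrak g$. By induction and the Stone–Weierstrass theorem, $pZ_{\alpha\beta}\in\mathfrak g$ for every continuous $p(B)$.

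Finally, write $B\Gamma(B)=\sum f_\beta X_\beta$, where $\sum f_\beta t_\beta=0$. Controllability gives $B\ne0$, and $B\Gamma(B)=\|B\|_F^{-2}\sum_{\alpha,\beta}t_\alpha f_\beta Z_{\alpha\beta}$. ◇

The last preliminary result is what allows unknown phases to be compensated. It is a dual form of the classical fact that the Fourier transform of a nonzero compactly supported measure cannot decay exponentially on a half-line. Call a real continuous function $f$ with compact support in $(0,\infty)$ a *filter* if $|f(r)|\le e^{r/20}$, and write $\hat f(\omega)=\int f(r)e^{i\omega r}dr$.

**Lemma 3.3.** *Let $\mathcal I\subset(0,\infty)$ be a compact interval. The transforms of filters are dense in $C(\mathcal I,\mathbb C)$. More generally, a continuous complex function on a compact set of points $(B,\omega)$ with $\omega\in\mathcal I$ is uniformly approximated by $\hat f(\omega,B)$, where the filters $f(\cdot,B)$ depend continuously on $B$ and have supports in a common compact set.*

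*Proof:* The transforms form a convex symmetric set. If it is not dense, the Hahn–Banach theorem gives a nonzero complex measure $\nu$ on $\mathcal I$ such that $q(r)=2\operatorname{Re}\int e^{i\omega r}d\nu$ satisfies $\int_0^\infty|q|e^{r/20}dr<\infty$. We can write $q(r)=\int e^{i\omega r}d\tilde\nu$ for a nonzero measure $\tilde\nu$ on $\mathcal I\cup(-\mathcal I)$.

The Laplace transform of $q$ is holomorphic for $\operatorname{Re}s>-1/20$. For $\operatorname{Re}s>0$ it equals $\int(s-i\omega)^{-1}d\tilde\nu$, which is holomorphic off the segments $\pm i\mathcal I$. These segments do not disconnect the larger half-plane. Hence the last integral extends to an entire function that vanishes at infinity, and so it is zero. All moments of $\tilde\nu$ then vanish, a contradiction.

For the second statement, extend the function by Tietze's theorem, approximate it at finitely many values of $B$, and use a partition of unity. Convex combinations of filters are filters. ◇

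### 3.2 Input matrices of rank one

In this subsection, $n\ge3$ and every $B$ has rank one.

**Oscillator coordinates.** Let $e_1$ be a unit vector spanning the range of $B$. Define $\rho>0$ and a unit vector $e_2$ by $\rho e_2=(I-e_1e_1^T)Ae_1$. By controllability and compactness, $\rho$ is bounded away from zero. Put
$$E_{ij}=e_ie_j^T,\qquad \Pi=E_{11}+E_{22},\qquad P=I-\Pi,\qquad \Omega=E_{21}-E_{12},\qquad H=E_{11}-E_{22},$$
$$a=\operatorname{tr}(\Pi A),\qquad F=PAP,\qquad g=PAe_2 .$$
The vectors $e_1,e_2,g$ are defined up to a common sign, so $E_{ij}$ and $ge_i^T$ belong to $\mathcal C$. By controllability, the vectors $F^kg$ span the range of $P$.

Let $\mathcal N$ be the set of continuous matrix functions of $B$ satisfying $N=E_{11}N(I-E_{11})$. By Lemma 3.2, $\mathfrak g$ contains $\mathcal N$ and every function $\operatorname{tr}(BK)E_{11}$. The functions
$$N_{bj}=Bu_by_j^T(I-E_{11})/\|B\|_F\in\mathcal N$$
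satisfy $\sum N_{bj}AN_{bj}=\rho E_{12}$. Lemma 3.1(c), applied to $\sqrt q\,N_{bj}$, gives $-q\rho E_{12}\in\mathcal W$ for every continuous $q(B)\ge0$.

A *schedule* consists of the following functions of $(t,B)$:

- a continuous function $\theta>0$, Lipschitz in $t$;
- a function $\beta=\operatorname{tr}(B\,\Xi(t))$, with $\Xi$ continuous and piecewise $C^1$;
- a scalar $w$ with $1+\theta w\ge0$ and a matrix $N(t,\cdot)\in\mathcal N$, both jointly continuous on each of finitely many time intervals.

For a schedule of duration $T$, the transition matrix of
$$\dot x=\Big(A+\dot\beta E_{11}-\frac{1+\theta w}{\theta^2}\rho E_{12}+\frac N\theta\Big)x \tag{5}$$
therefore belongs to $\mathcal S_T$.

Set $\sigma=(\theta e^\beta)^{1/2}$ and $\gamma=\dot\sigma/\sigma$. Introduce $s=e_2^Tx$, $v=e_2^TAx/\rho$, $z=Px$ and the *normalized state*
$$\hat x=\eta e_1+\xi e_2+z,\qquad \xi=s/\sigma,\qquad \eta=\theta v/\sigma .$$
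Along (5) we have $\dot s=\rho v$ and $\dot z=Fz+gs$. Both $e_1^Tx-v$ and $e_2^TA^2x/\rho-av$ are bounded linear forms in $(s,z)$. Substitution gives
$$\dot{\hat x}=\Big(\frac\rho\theta\Omega+\gamma H+aE_{11}+F+\sigma ge_2^T-w\rho E_{12}+N\big(E_{22}+P/\sigma\big)+\Delta_1+\Delta_2\Big)\hat x, \tag{6}$$
where
$$\Delta_1=\Pi\Delta_1\Pi=O\big((1+|\dot\beta|)\theta\big),\qquad \Delta_2=\Pi\Delta_2P=O\big((1+|\dot\beta|)\theta/\sigma\big).$$
The constants depend only on $\Lambda$.

A *rotation* will mean a function $R=P+r_1\Pi+r_2\Omega$, where $r_1,r_2$ are continuous functions of $(B,\rho)$ and $r_1^2+r_2^2=1$. A *setting* is the pair $(\theta,\beta)$ at one instant. It is *$\delta$-quiet* if $\sigma\theta\le\delta$ and $\theta/\sigma\le\delta$, which implies $\theta\le\delta$. A schedule is *$\delta$-idle* if $w=0$, $N=0$ and
$$\sup_t|\theta\gamma|+\operatorname{Var}_t(\theta\gamma)+\int\Big(1+\sigma+(1+|\dot\beta|)(\theta+\theta/\sigma)\Big)dt\le\delta .$$

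**Lemma 3.4.** *Let $\delta$ be small. Let $Y$ be the transition matrix of the first two terms of (6), and let $R$ be its orthogonal polar factor, which is a rotation.*

- *(a) At every $B$ where the schedule is $\delta$-idle, the transition matrix of (6) is $R+O(\delta)$.*
- *(b) Any two $\delta^2$-quiet settings are joined by an $O(\delta)$-idle schedule.*

*Proof:* (a) Along $Y$, the form $\xi^2+\eta^2-2(\theta\gamma/\rho)\xi\eta$ changes only through the variation of $\theta\gamma$. Hence $\|Y^{\pm1}\|\le1+O(\delta)$ at all times. The other terms of (6) have $L^1$ norm $O(\delta)$, and Gronwall's inequality concludes.

(b) Use three intervals of length $\delta$. On the first, decrease $\theta$ with slope $\delta$ to a small constant $\theta_\infty$ and then hold it. On the second, move $\beta$ affinely to its final value. On the third, reverse the first procedure to reach the final $\theta$. On the sloping parts, $|\theta\gamma|=\delta/2$, $\int\sigma\,dt\le\delta$ and $\theta/\sigma\le\delta^2$. Apart from the duration, all other contributions tend to zero with $\theta_\infty$. ◇

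**Reachability up to a rotation.** For $t\ge0$, let $\mathcal S'_t$ be the set of $G\in\mathcal C$ with the following property:

> For every $\delta>0$ there is $\bar\theta>0$ such that, for every constant $\theta_0\in(0,\bar\theta]$ and every rotation $R$, some schedule from $(\theta_0,0)$ to $(\theta_0,0)$ has duration in $[t,t+\delta]$ and a normalized transition matrix $\Psi$ satisfying $\|\Psi R-R'G\|\le\delta$ on $\Lambda$, for some rotation $R'$.

These sets are closed. Since $\bar\theta$ does not depend on $R$, the rotation $R'$ left by one schedule can serve as $R$ for the next. Hence $\mathcal S'_t\mathcal S'_s\subset\mathcal S'_{t+s}$.

Call $N_0P$ and $\Omega N_0P$, with $N_0\in\mathcal N$, *loads*. Call the constant multiples of $ge_1^T$ and $ge_2^T$ *reads*. Loads feed $z$ into the oscillator, and reads feed the oscillator into $z$.

**Lemma 3.5.** *Let $\bar A=\frac a2\Pi+F$. Then $e^{t\bar A}\in\mathcal S'_t$ for all $t>0$, and $I+L\in\mathcal S'_0$ for every load or read $L$.*

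*Proof:* For the constant schedule $(\theta_0,0)$ with $w=0$ and $N=0$, the generator in (6) is $\rho\Omega/\theta_0+aE_{11}+F+O(\sqrt{\theta_0})$. First-order averaging gives $\Psi=e^{t\rho\Omega/\theta_0}e^{t\bar A}+o(1)$, uniformly as $\theta_0\to0$. Since $\bar A$ commutes with rotations, the first claim follows.

**Common part of the construction.** Fix a small $h>0$, a constant $\theta_0\le h^2$ and a rotation $R$. Below, constants in $O(\cdot)$ depend only on $\Lambda$ and $L$. The schedule has three parts.

The middle part is parametrized by $t=h(1-e^{-r})$, $0\le r\le\bar r$. It starts with $\beta=0$ and $\theta=O(h^2)$, and ends at an $O(h)$-quiet setting.

The first part reaches that initial setting by moving $\theta$ affinely during a time $h$, with $\beta=0$. It is $O(h)$-idle and produces a rotation $R_1$. The last part returns to $(\theta_0,0)$ and is $O(\sqrt h)$-idle, by Lemma 3.4(b).

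It suffices to make the transition matrix of the middle part equal to
$$R_2(I+L_1)+O(h),\qquad L_1=(R_1R)L(R_1R)^{-1}, \tag{7}$$
for some rotation $R_2$. Then $\Psi R=R'(I+L)+O(\sqrt h)$, and the total duration is $O(\sqrt h)$.

We shall use the following estimate. Suppose that $Z'=(Q+E)Z$ and $Z(0)=I$, where
$$Q(r)Q(\tilde r)=0\ \text{ for all }r,\tilde r,\qquad Q=O(e^{r/20}),\qquad E=O(he^{-3r/20}).$$
Then, uniformly in $\bar r$,
$$Z(\bar r)=\Big(I+\int_0^{\bar r}Q\Big)\big(I+O(h)\big). \tag{8}$$
Indeed, with $G=I+\int_0^rQ$, the matrix $G^{-1}Z$ has generator $G^{-1}EG=O(he^{-r/20})$.

**Loads.** Let $f$ be a filter supported in $[0,\bar r]$. Take
$$\theta=h^2e^{-r},\qquad\beta=0,\qquad w=0,\qquad N\,dt=\sigma f(r,B)N_0\,dr .$$
Then $\sigma=he^{-r/2}$, and the end setting is $h$-quiet. In the variable $r$, the generator in (6) is
$$M+fN_0P+O(he^{-9r/20}),\qquad M=\rho\Omega/h-H/2 .$$
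Here $M^2=-\omega^2\Pi$ with $\omega=(\rho^2/h^2-1/4)^{1/2}$. For every $r$, the matrix $e^{rM}$ is within $O(h)$ of a rotation. After factoring it out, (8) applies with
$$\int Q=\int fe^{-rM}N_0P\,dr=\big(\operatorname{Re}\hat f(\omega,B)\,I-\operatorname{Im}\hat f(\omega,B)\,M/\omega\big)N_0P .$$
Now $MN_0=(\rho\Omega/h-I/2)N_0$, and $L_1$ is a combination of $N_0P$ and $\Omega N_0P$ with coefficients continuous in $(B,\rho)$. Since $\omega$ determines $\rho$, Lemma 3.3 gives a filter with $\int Q=L_1+O(h)$. Choosing $\bar r$ beyond its support proves (7).

**Reads: the schedule.** Products of reads vanish, so a partition of unity reduces the problem to a constant multiple of $\chi(B)ge_i^T$. Here $0\le\chi\le1$, and $\chi$ is supported where
$$\kappa(B):=\operatorname{tr}(BK_0)\in[3.4,\,3.6]$$
for some constant $K_0$. Such sets cover all $B\neq0$ by their interiors. Put $\psi(r)=r-r^2/(4\bar r)$. For $\kappa\in[3,4]$, define
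$$\varphi=\kappa\psi-r,\qquad U(r)=\int_{-\infty}^re^{\varphi},\qquad\tau=\ln U .$$
On the complex square $0\le\operatorname{Re}r,\operatorname{Im}r\le\bar r$, we have $\operatorname{Re}\varphi'\ge1/2$, $|\varphi'|\le\sqrt{13}$ and
$$Ue^{-\varphi}=\int_0^\infty e^{-\varphi'(r)y-\kappa y^2/(4\bar r)}dy=\frac1{\varphi'(r)}+O(1/\bar r).$$
For large $\bar r$, the function $\tau$ is therefore holomorphic there, with
$$\tau=\varphi+O(1),\qquad \operatorname{Re}\tau'\ge1/3,\qquad|\tau'|\le4. \tag{9}$$
For $\kappa\notin[3,4]$, define $\tau$ using the nearest point of $[3,4]$ in place of $\kappa$.

Let $c(B)\ge1/h$ be continuous, equal to $1/h$ when $\kappa\in[3.4,3.6]$, and equal to a large constant $c_1$ when $\kappa\notin[3,4]$. Take
$$\beta=\kappa\psi,\qquad\theta=\frac{he^{-r}}{c\,\tau'},\qquad N=0,\qquad w\,dt=h\chi\,e^{-(\kappa-3)r/2}f(r,B)\,dr . \tag{10}$$
Then $|\theta w|\le3h^2$, so this is a schedule. The filter $f$ will be chosen first, then $\bar r$, and $c_1$ last.

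Where $\kappa\notin[3,4]$, we have $w=0$ and $\theta$ is a fixed function divided by $c_1$. For large $c_1$, the schedule is $O(h)$-idle there and ends at an $h$-quiet setting. Lemma 3.4(a) gives (7), since $L_1=0$ there.

It remains to treat $\kappa\in[3,4]$, with estimates uniform in $c\ge1/h$. In this range $\sigma^2=hU/c$. In the variable $r$, the first two terms of (6) become
$$\tau'M,\qquad M=c\rho\Omega+H/2,\qquad M^2=-\omega^2\Pi,\qquad\omega=(c^2\rho^2-1/4)^{1/2}.$$
The term $\sigma ge_2^T$ becomes $h_1b(r)ge_2^T$, where $h_1=h^{3/2}c^{-1/2}\le h^2$ and $b=e^{\tau/2-r}$. Using (9), $3r/4\le\psi\le r$ and $\psi(\bar r)=3\bar r/4$, we get
$$b=O(e^{(\kappa-3)r/2}),\qquad b(\bar r)=O(1),\qquad\theta=O(h^2e^{-r}),\qquad\theta/\sigma=O(he^{-13r/8}). \tag{11}$$
Since $\sigma\theta=h_1b/(c\tau')$, the end setting is $O(h)$-quiet.

**Reads: removal of the uncontrolled coupling.** The term $h_1b\,ge_2^T$ can be exponentially large, but a change of variables removes it. Define
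$$k(r)=e^{-i\omega\tau(r)}\int_r^{r+i\bar r}e^{(1/2+i\omega)\tau(y)-y}\,dy ,$$
integrating along the vertical segment. For small $h$, (9) gives $\operatorname{Re}[(i/2-\omega)\tau']\le2-\omega/3\le-1$. The integrand at $y$ thus has modulus at most $b(r)e^{-\operatorname{Im}y}$. Consequently,
$$|k|\le b,\qquad|k'+i\omega\tau'k+b|\le b\,e^{-\bar r}. \tag{12}$$
The bounded row vector $\nu=e_2^T(I-iM/\omega)$ satisfies $\nu M=i\omega\nu$ and $\operatorname{Re}\nu=e_2^T$. Put $\ell=h_1\operatorname{Re}(k\nu)$. By (11) and (12),
$$\ell'+\tau'\ell M+h_1b\,e_2^T=O(he^{-r/2}),\qquad\ell=O(he^{(\kappa-3)r/2}),\qquad\ell(0),\ \ell(\bar r)=O(h).$$

Change variables to $(I+g\ell)\hat x$. In the variable $r$, the block-diagonal terms $aE_{11}+F+\Delta_1$ are $O(he^{-r})$, and the change multiplies their size by $O(1+\|\ell\|)$. The term $\Delta_2$ is $O(he^{-13r/8})$, and its size is multiplied by $O((1+\|\ell\|)^2)$. The term $w\rho E_{12}$ is $O(he^{-3r/20})$ and produces one additional term. The new generator is
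$$\tau'M-h\chi\rho\,e^{-(\kappa-3)r/2}f\,(\ell e_1)\,ge_2^T+O(he^{-3r/20}).$$
Factor out $Y=e^{(\tau(r)-\tau(0))M}$, which is within $O(h)$ of its orthogonal polar factor. Then (8) applies with
$$Q=-h\chi\rho\,e^{-(\kappa-3)r/2}f\,(\ell e_1)\;g\operatorname{Re}\big(e^{i\omega(\tau(r)-\tau(0))}\nu\big).$$

**Reads: choice of the filter.** Restrict to $\kappa\in[3.4,3.6]$ and let $\bar r\to\infty$. The following limits are uniform in the plant and on bounded intervals of $r$. First, $\tau\to(\kappa-1)r-\ln(\kappa-1)$ and $\tau'\to\kappa-1$. Hence the initial setting, the rotation $R_1$ and the target $L_1$ converge to limits that do not depend on $f$. Second, dominated convergence gives
$$k/b\to-1/\zeta,\qquad\zeta=(\kappa-3)/2+i(\kappa-1)\omega .$$
Since $\nu e_1=-ic\rho/\omega$ and $\operatorname{Re}(i/\zeta)>0$, we obtain $\ell e_1\to d\,e^{(\kappa-3)r/2}$ for a continuous function $d(B,\rho)>0$. Therefore, for a fixed filter,
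$$\int Q\ \longrightarrow\ -h\chi\rho\,d\;g\operatorname{Re}\big(\hat f((\kappa-1)\omega,B)\,\nu\big).$$
The rows $\operatorname{Re}\nu$ and $\operatorname{Im}\nu$ form a basis of $\operatorname{span}(e_1^T,e_2^T)$. The right side thus equals the limit of $L_1$ when $\hat f$ equals a certain continuous function of $(B,(\kappa-1)\omega)$.

Choose $f$ by Lemma 3.3, and then $\bar r$ large, so that $\int Q=L_1+O(h)$. Finally choose $c_1$. This proves (7) on all of $\Lambda$, with $R_2$ the polar factor of Lemma 3.4. ◇

**Proposition 3.6.** *Under the assumptions of this subsection, for all $T,\varepsilon>0$ there are $G\in\mathcal S_T$ with $\det G=1$ and an invertible $S\in\mathcal C$ such that $\|SGS^{-1}\|<1+\varepsilon$ on $\Lambda$.*

*Proof:* Define $\mathcal D'$ and $\mathfrak g'$ from the sets $\mathcal S'_t$ as in Section 3.1. By Lemma 3.5, $\bar A\in\mathcal D'$, so Lemma 3.1 applies. By Lemma 3.5 and the Lie product formula, loads and reads belong to $\mathfrak g'$.

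Put $g_k=(F-\frac a2I)^kg$. For $X=g_ke_i^T$ we have $X\bar AX=0$ and $[\bar A,X]=g_{k+1}e_i^T$. Hence $g_ke_i^T\in\mathfrak g'$ for all $k$, by Lemma 3.1(c). Let $L$ run over the loads $N_{bj}P$ if $i=1$, and over $\Omega N_{bj}P$ if $i=2$. Then
$$\sum_L[L,[L,g_ke_i^T]]=-2e_ig_k^T .$$
So $\mathfrak g'$ contains the skew-symmetric functions $X_{ik}=g_ke_i^T-e_ig_k^T$, for $i=1,2$ and $0\le k\le n-3$. At each plant, the $g_k$ span the range of $P$. The $X_{ik}$ therefore generate all skew-symmetric matrices as a Lie algebra.

Let $\mathcal P$ be the composition of the finitely many maps
$$D\mapsto\int_0^1e^{sX_{ik}}De^{-sX_{ik}}ds .$$
It preserves $\mathcal D'$ and commutes with taking symmetric parts. At each plant, it strictly decreases the Frobenius norm of a matrix unless that matrix commutes with every $X_{ik}$. By compactness, $\mathcal P$ is a uniform strict contraction on trace-free symmetric matrices.

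Since $\operatorname{tr}\bar A=0$, the symmetric part of $D=\mathcal P^j\bar A$ tends to zero uniformly as $j\to\infty$. Apply the definition of $\mathcal S'_{T-\delta}$ to $e^{(T-\delta)D}$, with $R=I$ and $\theta_0\le1$. Complete the schedule to duration $T$ by the constant schedule, which costs a factor $e^{O(\delta)}$ in norm. For large $j$ and small $\delta$, this gives $\|\Psi\|<1+\varepsilon$.

The initial and final settings coincide. Thus $\Psi=SGS^{-1}$, where $G$ is the transition matrix of (5) and $S$ is the map $x\mapsto\hat x$ at that setting. The generator in (5) has trace $\dot\beta$, so $\det G=1$. ◇

### 3.3 Input matrices of rank at least two

We return to a general set $\Lambda$. Let $\Lambda_1$ be its compact subset on which $B$ has rank one.

**Proposition 3.7.** *If $n\ge3$, every trace-free $X\in\mathcal C$ that vanishes on $\Lambda_1$ belongs to $\mathfrak g$.*

*Proof:* Near a matrix of rank at least two, Gram–Schmidt applied to two columns gives orthonormal vectors $e_i=Bw_i(B)$, $i=1,2$, with $w_i$ continuous. Define $E_{ij},\Pi,P,H,F$ from these vectors as before, and put $a_{ij}=e_i^TAe_j$.

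Let $\mathcal O$ be a smaller open neighborhood, with compact closure in the domain of the $w_i$. Let $\mathfrak h$ be the set of elements of $\mathfrak g$ that vanish for $B\notin\mathcal O$. The symbol $\chi$ denotes any continuous function of $B$ with compact support in $\mathcal O$.

By Lemma 3.2, used with a cutoff equal to one on $\mathcal O$, the space $\mathfrak h$ is invariant under brackets with $E_{12}$, $E_{21}$ and $H$. It is also invariant under conjugation by rotations of the plane through a constant angle, in particular by the half-turn $P-\Pi$. Hence the block-diagonal and off-diagonal parts of an element of $\mathfrak h$ belong to $\mathfrak h$. Define the spaces of scalar, row and column functions
$$\mathcal A=\{\phi:\ \phi E_{12}\in\mathfrak h\},\qquad\mathcal L=\{p=pP:\ e_1p\in\mathfrak h\},\qquad\mathcal R=\{v=Pv:\ ve_2^T\in\mathfrak h\}.$$
The quarter-turn shows that exchanging $e_1$ and $e_2$ does not change these spaces.

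For $\phi\in\mathcal A$ we have $\phi H\in\mathfrak h$. Brackets with $\phi H$ show that $\mathcal A$ is a closed algebra and that $\mathcal L$ and $\mathcal R$ are $\mathcal A$-modules. Also $pv\in\mathcal A$ for $p\in\mathcal L$ and $v\in\mathcal R$, because $[e_1p,ve_2^T]=(pv)E_{12}$. Lemma 3.2 gives
$$\chi\in\mathcal A,\qquad\chi y_j^TP\in\mathcal L,\qquad\chi PBu_b\in\mathcal R .$$

**Step 1: leaving the range of $B$.** Put $g=PAe_1$. For $p\in\mathcal L$ and $N=e_1p$, the half-turn changes the sign of $NAN$. Lemma 3.1(c) gives $[A,N]\in\mathfrak h$. Moreover,
$$[E_{12},[A,N]]=a_{21}e_1p+(pg)E_{12}.$$
Separating the blocks gives $a_{21}p\in\mathcal L$ and $pg\in\mathcal A$, and therefore also $a_{21}pg\in\mathcal A$.

In particular, the entries of $\chi g$ lie in $\mathcal A$, so $p:=\chi^2g^T\in\mathcal L$. Put $\phi=pg$. Since $\phi$ and $a_{21}\phi$ lie in $\mathcal A$, Lemma 3.1(c) applies to $N=\phi E_{12}$. The off-diagonal part of $[A,\phi E_{12}]$ and the block-diagonal part of $[A,e_1p]$ are
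$$X=\phi\,(ge_2^T-e_1q)\in\mathfrak h,\qquad V=gp-e_1pA\Pi\in\mathfrak h,\qquad\text{where }q=e_2^TAP .$$
Direct computation gives
$$[V,ge_2^T]=\phi\,ge_2^T,\qquad[V,e_1q]=-\phi\,e_1q-(qg)e_1p,\qquad[V,e_1p]=-2\phi\,e_1p .$$
On these terms, multiplication by $\phi$ is the bracket with $\phi H$. Writing $\operatorname{ad}_V=[V,\cdot\,]$, we obtain
$$(\operatorname{ad}_V+2\phi)(\operatorname{ad}_V+\phi)X=6\phi^3ge_2^T\in\mathfrak h .$$
Thus $\chi^6\|g\|^6g\in\mathcal R$. The same holds with $g=PAe_2$.

**Step 2: reaching all directions.** The mean $\tilde A$ of $A$ and its conjugate by the cut-off half-turn belongs to $\mathcal D$ and is block diagonal for $B\in\mathcal O$. For $v\in\mathcal R$ we have $ve_2^T\tilde Ave_2^T=0$, and so
$$[\tilde A,ve_2^T]=(F-a_{22}I)ve_2^T-a_{21}ve_1^T\in\mathfrak h .$$
The bracket with $H$ separates the two terms, so $(F-a_{22}I)v\in\mathcal R$.

At each plant with $B\in\mathcal O$, the values of $\mathcal R$ therefore form an $F$-invariant subspace containing $PAe_1$, $PAe_2$ and the range of $PB$. Its sum with the plane is $A$-invariant and contains the range of $B$. By controllability, this subspace is the range of $P$.

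By compactness, there are finitely many $v_j\in\mathcal R$ such that $W=\Pi+\sum v_jv_j^T$ is invertible whenever $B\in\operatorname{supp}\chi$. The entries of the $v_j$, multiplied by a cutoff, lie in $\mathcal A$. The Stone–Weierstrass theorem then gives $\chi v_j^TW^{-1}Py_i\in\mathcal A$, and hence
$$\chi Py_i=\sum_jv_j\,\big(\chi v_j^TW^{-1}Py_i\big)\in\mathcal R .$$

Now let $X\in\mathfrak{sl}_n$ be constant. We have shown that the off-diagonal blocks of $\chi X$ lie in $\mathfrak h$. The brackets $[ve_1^T,e_1p]=vp-(pv)E_{11}$ supply $\chi PXP$ up to a multiple of $E_{11}$. The remainder is a trace-free function of $B$ with range in the plane, and Lemma 3.2 covers it. By a partition of unity, $\chi X\in\mathfrak g$ for every continuous $\chi(B)$ with compact support in $\{\operatorname{rank}B\ge2\}$.

**Step 3: dependence on $A$.** The set $\mathcal A^*=\{\phi:\ \phi\,\mathfrak{sl}_n\subset\mathfrak g\}$ is a closed algebra and contains these functions $\chi$. Let $v,y$ be constant orthonormal vectors. Since $n\ge3$, some element of $SO(n)$ changes the sign of $v$ and fixes $y$. Lemma 3.1(c), with $N=\chi vy^T$, gives $\chi^2(y^TAv)\,vy^T\in\mathfrak g$. Taking brackets and using the simplicity of $\mathfrak{sl}_n$, we get $\chi^2y^TAv\in\mathcal A^*$.

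The numbers $y^TAv$ determine the trace-free matrix $A$. The functions found in $\mathcal A^*$ therefore separate the points of $\Lambda\setminus\Lambda_1$, and their common zero set is $\Lambda_1$. The Stone–Weierstrass theorem concludes. ◇

### 3.4 The general case

*Proof of Theorem 2.1:* The case $n=1$ is trivial.

**The case $n\ge3$.** Suppose first that $\Lambda_1\ne\emptyset$. Apply Proposition 3.6 to $\Lambda_1$, and choose a gain $K$ for which $\Phi_K(T)$ is close to $G$ on $\Lambda_1$. With $\Xi=\int_0^TK$, define on all of $\Lambda$
$$\Phi=\exp\big(-\operatorname{tr}(B\Xi)\,BB^T/\|B\|_F^2\big)\,\Phi_K(T).$$
By Lemma 3.2 and (4), $\Phi\in\mathcal S_T$ and $\det\Phi=1$. On $\Lambda_1$ the first factor is close to $I$, because $\det G=1$. Hence $\|S\Phi S^{-1}\|<1+\varepsilon$ there.

Replace $S$ by $(S^TS)^{1/2}$, and extend it to a continuous positive definite function on $\Lambda$ by applying Tietze's theorem to its logarithm. If $\Lambda_1=\emptyset$, take $\Phi=e^{TA}$ and $S=I$ instead.

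Write the polar decomposition $S\Phi S^{-1}=e^XQ$, where $Q$ is orthogonal and $X$ is continuous, symmetric and trace-free. Choose a continuous $\phi:\Lambda\to[0,1]$ that vanishes on $\Lambda_1$ and equals one where $\|e^X\|\ge1+\varepsilon$. By Proposition 3.7,
$$e^{-\phi S^{-1}XS}\,\Phi=S^{-1}e^{(1-\phi)X}QS\in\mathcal S_T .$$
This function has determinant one, and its spectral radius is at most $\|e^X\|^{1-\phi}<1+\varepsilon$. When $\Lambda_1=\emptyset$, the same bound holds for its norm, which gives the statement on singular values.

**The case $n=2$.** Let $\Omega_0$ be the constant quarter-turn. Near $\Lambda_1$, let $e_1$ be the leading left singular vector of $B$, and put $e_2=\Omega_0e_1$ and $a_{21}=e_2^TAe_1$. Let $\chi(B)$ be a cutoff supported there and equal to one on $\Lambda_1$. By Lemmas 3.1(c) and 3.2,
$$D=A-q\chi^2a_{21}e_1e_2^T\in\mathcal D\quad(q\ge0),\qquad\det D=\det A+q\chi^2a_{21}^2 .$$
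Controllability gives $a_{21}\neq0$ on $\Lambda_1$, so $\det D>0$ there for large $q$.

Choose $\chi_1(B)$ supported in the invertible-range set $\{\operatorname{rank}B=2\}$ and equal to one wherever $\det D\le0$. With $R=e^{\pi\chi_1\Omega_0/2}$, we have $D_1=(D+RDR^T)/2\in\mathcal D$.

Write $D=b\Omega_0+\Sigma$ with $\Sigma$ symmetric and trace-free, so that $\det D=b^2-\|\Sigma\|^2$. Passing to $D_1$ preserves $b$, does not increase $\|\Sigma\|$, and cancels $\Sigma$ where $\chi_1=1$. Thus $\det D_1\ge0$ and $\operatorname{tr}D_1=0$ on $\Lambda$. The function $e^{TD_1}\in\mathcal S_T$ has determinant and spectral radius one. If $\Lambda_1=\emptyset$, the choice $\chi_1=1$ makes it orthogonal. ◇

## 4 Stabilization of periodic and aperiodic impulsive systems

Consider the impulsive system with a clock-dependent law of the type used in [1]:
$$\dot x(t_k+\tau)=\big(A+BK(\tau)\big)x(t_k+\tau),\quad0\le\tau<T_k,\qquad x(t_{k+1})=J_kx^-(t_{k+1}). \tag{13}$$
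Here $T_k=t_{k+1}-t_k$ and $(A,B)\in\Lambda$. The unknown jump matrices satisfy $\|J_k\|\le\mu$ for a given $\mu>1$. A gain is *robustly stabilizing* if (13) is asymptotically stable for all admissible data.

### 4.1 Periodic impulses

**Theorem 4.1 (Periodic impulses).** *Let $T_k=\bar T$. Assume that the jumps are restricted to multiples of the identity, or that every $B$ has rank at least two. The following statements are equivalent:*

- *(a) There is a robustly stabilizing gain.*
- *(b) $\alpha^*\bar T>\ln\mu$.*

*The implication (a) ⇒ (b) holds without either assumption.*

*Proof:* Under (a), the choice $J_k=\mu I$ shows that $\mu\Phi_K(\bar T)$ is Schur on $\Lambda$. Its determinant is then less than one, and (4) gives (b).

Under (b), Theorem 2.1 gives a gain for which $\mu\Phi_K(\bar T)$ is Schur on $\Lambda$. This suffices for scalar jumps. Under the rank assumption, it gives $\mu\|\Phi_K(\bar T)\|<1$, which suffices for all jumps. ◇

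### 4.2 Minimum dwell-time

Let $T^*(\mu)$ be the infimum of the numbers $\bar T>0$ for which some gain is robustly stabilizing for all sequences with $T_k\ge\bar T$. No assumption is now made on the rank of $B$ or on the structure of the jumps.

**Theorem 4.2 (Minimum dwell-time).** *The following statements are equivalent:*

- *(a) $T^*(\mu)<\infty$.*
- *(b) $\alpha^*>0$.*

*In that case, with $1/\infty=0$,*
$$T^*(\mu)\ge\frac{\ln\mu}{\alpha^*}\qquad\text{and}\qquad\lim_{\mu\to\infty}\frac{T^*(\mu)}{\ln\mu}=\frac1{\alpha^*}.$$

*Proof:* Periodic sequences are admissible, so Theorem 4.1 gives (a) ⇒ (b) and the lower bound.

Conversely, let $0<\alpha<\alpha^*$ and take a gain satisfying (3). Then $\|x(t_{k+1})\|\le\mu Ce^{-\alpha T_k}\|x(t_k)\|$, and the state grows by at most the factor $C$ between impulses. Hence $T^*(\mu)\le\ln(\mu C)/\alpha$. The constant $C$ does not depend on $\mu$. Letting $\mu\to\infty$ and then $\alpha\uparrow\alpha^*$ gives the limit. ◇

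**Remark 1.** The minimum dwell-time law of [1] holds the gain constant once $\tau\ge\bar T$. Under uncertainty this is restrictive. For the family of Example 1, $T^*(\mu)$ is finite for every $\mu$, but every constant gain fails to stabilize the flow of some plant.

## 5 Application to aperiodic uncertain sampled-data systems

Consider finally
$$\dot x(t)=Ax(t)+BK(t_k)x(t_k),\qquad t\in[t_k,t_{k+1}),\qquad(A,B)\in\Lambda, \tag{14}$$
where $t_0=0$, $t_k\to\infty$ and $0<T_k\le T_{max}$.

**Theorem 5.1 (Aperiodic sampled-data systems).** *The following statements are equivalent:*

- *(a) There are a bounded function $K$ and constants $T_{max},C,\alpha>0$ such that $\|x(t)\|\le Ce^{-\alpha t}\|x(0)\|$ for all plants and all admissible sampling sequences.*
- *(b) $\alpha^*>0$.*

*In that case, the supremum of the rates $\alpha$ achievable in (a) is $\alpha^*$.*

*Proof:* Under (a), take $T_k=h$ small. The one-step matrices are $I+h(A+BK(t_k))+O(h^2)$. By (2), after $j$ steps some plant has a transition determinant of at least $\exp(-jh(n\alpha^*+O(h)))$. Letting $j\to\infty$ and then $h\to0$ gives $\alpha\le\alpha^*$.

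Conversely, let $0<\alpha<\alpha^*$ and take a smooth periodic gain satisfying (3). The norms
$$\|x\|_t=\sup_{s\ge t}e^{\alpha(s-t)}\|\Phi_K(s,t)x\|$$
lie between $\|x\|$ and $C\|x\|$. The one-step matrix of (14) is $\Phi_K(t_{k+1},t_k)+O(T_k^2)$, uniformly on $\Lambda$. Therefore
$$\|x(t_{k+1})\|_{t_{k+1}}\le\big(e^{-\alpha T_k}+O(T_k^2)\big)\|x(t_k)\|_{t_k}.$$
The growth between samples is uniformly bounded, so (a) holds with rate $\alpha-O(T_{max})$. ◇
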